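\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\MP}{\mathrm{MP}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\RMC}{\mathrm{RMC}}

\begin{document}

\title{A direct proof that the extended flower relaxation implies\\
every recursive McCormick relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khajavirad proved that, in binary polynomial optimization, no recursive
McCormick relaxation cuts off a point of the extended flower relaxation. Her
proof, and the shorter one by Schutte and Walter, both apply Fourier--Motzkin
elimination repeatedly. We give a proof that uses neither elimination nor
induction. A single formula, based on cheapest covers, assigns values to the
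artificial variables, and these values are feasible for all recursive
McCormick relaxations at once.
\end{abstract}

\section{Binary polynomial optimization and its relaxations}

A binary polynomial optimization problem has variables $z_v\in\{0,1\}$,
indexed by a finite set $V$, and its objective and constraints are multilinear
polynomials. Following Del Pia and Khajavirad~\cite{DK17}, we record the
nonlinear monomials in a hypergraph $G=(V,E)$, whose edges are subsets of $V$
with at least two nodes. As in~\cite{Kha23}, every node is assumed to lie in
some edge. With one new variable per edge, the objective and the constraints
become linear, and what remains to be relaxed is the \emph{multilinear set}
\[
\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v,\
\forall e\in E\Big\}.
\]
This section defines the two relaxations of $\mathcal S_G$ that we compare.
Throughout, a node $v$ is identified with the set $\{v\}$, and $\bigcup T$
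denotes the union of the edges in $T\subseteq E$.

\subsection{Recursive McCormick relaxations}

The first relaxation, which originates in~\cite{McC76}, builds each monomial
from products of two factors. Split every edge into two disjoint nonempty sets
$J$ and $K$, split in turn every part that has at least two nodes and has not
been split before, and continue until no such part is left. Each set $S$ that
occurs receives one variable $y_S$. For $p\in V\cup E$ this is the original
variable, $y_p=z_p$; the other variables are called \emph{artificial}. For
every split, impose the \emph{McCormick inequalities}
\begin{equation}\label{eq:mc}
y_{J\cup K}\ge 0,\qquad y_{J\cup K}\le y_J,\qquad y_{J\cup K}\le y_K,\qquad
y_{J\cup K}\ge y_J+y_K-1 .
\end{equation}
The resulting system is a \emph{recursive McCormick relaxation} (RMC), and
$\MP^{\RMC}_G$ denotes its projection onto the original variables. Different
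splits can give different bounds; Raghunathan et al.~\cite{RCBN22} study how to
choose them.

\subsection{The extended flower relaxation}

The second relaxation uses only the original variables. We write it in terms of
their complements
\[
w_p:=1-z_p,\qquad p\in V\cup E .
\]
For $S\subseteq V$ and $T\subseteq E$, let
\[
c(S,T):=\sum_{e\in T}w_e+\sum_{v\in S\setminus\bigcup T}w_v .
\]
This is the cost of covering $S$ by the edges in $T$, together with the single
nodes that these edges miss.

\paragraph{The standard linearization.}
The polytope $\MP^{\LP}_G$ is given by $0\le z_e\le z_v\le 1$ for $v\in e\in E$
and $z_e\ge\sum_{v\in e}z_v-|e|+1$ for $e\in E$. Equivalently,
\begin{align}
& 0\le w_v\le w_e\le 1, && \forall v\in e,\ \forall e\in E,\label{eq:bounds}\\
& w_e\le c(e,\emptyset), && \forall e\in E.\label{eq:std}
\end{align}

\paragraph{Extended flower inequalities.}
Given $S\subseteq V$ and $T\subseteq E$, call a node of $S$ \emph{private} to
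$e\in T$ if it lies in $e$ and in no other edge of $T$. Let $e_0\in E$, and let
$T\subseteq E\setminus\{e_0\}$ be a nonempty set such that every edge of $T$
has at least two private nodes in $e_0$. The \emph{extended flower inequality}
with center $e_0$ and neighbors $T$ is
\[
\sum_{v\in e_0\setminus\bigcup T}z_v+\sum_{e\in T}z_e-z_{e_0}
\le \Big|e_0\setminus\bigcup T\Big|+|T|-1,
\]
that is,
\begin{equation}\label{eq:ef}
w_{e_0}\le c(e_0,T).
\end{equation}
Khajavirad~\cite{Kha23} introduced these inequalities to generalize the flower
inequalities of~\cite{DK18}. The \emph{extended flower relaxation}
$\MP^{\EF}_G$ consists of the points of $\MP^{\LP}_G$ that satisfy all of them.
Since $|T|\le|e_0|/2$, their number is polynomial when the degree is fixed.

\section{A direct comparison of the two relaxations}

The main result of~\cite{Kha23} is that $\MP^{\EF}_G\subseteq\MP^{\RMC}_G$ for
every RMC. It is proved there by deriving an inequality description of
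$\MP^{\RMC}_G$, through Fourier--Motzkin elimination and an induction on the
levels of the artificial variables. The simplest earlier proof that we know is
due to Schutte and Walter~\cite[Lemma~3 and Theorem~9]{SW23}. They add the
artificial sets to $G$ as edges, show by Fourier--Motzkin elimination that
projecting out one edge variable turns the extended flower relaxation of a
hypergraph into that of the smaller hypergraph, and then remove the added edges
one at a time.

We compute no projection. Instead, we write down values for the artificial
variables and check them. The ingredients have earlier sources. Viewing flower
inequalities as statements about covers follows~\cite{SW23}, and discarding an
edge with fewer than two private nodes is the observation
in~\cite[Remark~1]{Kha23}. Extending a set function by cheapest covers is the
classical construction of an outer measure; for its use with monotone
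subadditive functions on a finite set, see Bhaskar and
Kumar~\cite[Lemma~1]{BK18} and the earlier work cited there. What we add is
that this construction solves all McCormick systems. The proof below relies on
no outside result.

\begin{proposition}\label{prop:main}
Let $G=(V,E)$ be a hypergraph and let $z\in\MP^{\EF}_G$. For every nonempty
$S\subseteq V$, define
\[
\mu(S):=\min_{T\subseteq E}c(S,T),\qquad y_S:=\max\{0,\,1-\mu(S)\}.
\]
Then
\begin{itemize}
\item[(i)] $y$ satisfies~\eqref{eq:mc} for all nonempty $J,K\subseteq V$;
\item[(ii)] $y_p=z_p$ for all $p\in V\cup E$.
\end{itemize}
Consequently, $\MP^{\EF}_G\subseteq\MP^{\RMC}_G$ for every RMC of
$\mathcal S_G$.
\end{proposition}

\begin{proof}
(i) For all $T,T'\subseteq E$ we have
\[
c(J,T)\le c(J\cup K,T),\qquad c(J\cup K,T\cup T')\le c(J,T)+c(K,T'),
\]
because $w\ge0$ and every term on the left also occurs on the right. Taking
minima gives
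\[
\mu(J)\le\mu(J\cup K)\le\mu(J)+\mu(K).
\]
Clearly $0\le y\le 1$. The first inequality yields $y_{J\cup K}\le y_J$, and by
symmetry $y_{J\cup K}\le y_K$. If $y_J,y_K>0$, the second yields
$y_{J\cup K}\ge 1-\mu(J)-\mu(K)=y_J+y_K-1$. Otherwise
$y_J+y_K-1\le 0\le y_{J\cup K}$.

\smallskip

(ii) Since $z_p\ge0$, it suffices to show that $\mu(p)=w_p$. Choosing
$T=\emptyset$ if $p$ is a node, and $T=\{p\}$ if $p$ is an edge, shows that
$\mu(p)\le w_p$. For the reverse inequality, take a smallest set $T$ with
$c(p,T)=\mu(p)$. Deleting an edge $e$ from $T$ saves $w_e$ and costs $w_v$ for
each node $v$ of $p$ private to $e$. If there were at most one such node, then
by~\eqref{eq:bounds} the deletion would not increase the cost, contrary to the
choice of $T$. So every edge of $T$ has at least two private nodes in $p$.

If $p$ is a node, this forces $T=\emptyset$, and $c(p,T)=w_p$. If $p$ is an
edge, then $w_p\le c(p,T)$ is trivial when $p\in T$, is~\eqref{eq:std} when
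$T=\emptyset$, and is the extended flower inequality~\eqref{eq:ef} otherwise.
Hence $w_p\le\mu(p)$.

\smallskip

By (i) and (ii), the restriction of $y$ to the variables of any RMC is feasible
for that RMC and projects onto $z$.
\end{proof}

\begin{remark}
The more general recursive linearizations of~\cite{SW23} allow a set $I$ to be
written as a union $J_1\cup\dots\cup J_k$ of any number of possibly overlapping
sets. Their constraints are $0\le y\le1$, $y_I\le y_{J_i}$, and
$1-y_I\le\sum_i(1-y_{J_i})$. Part~(i) does not require $J$ and $K$ to be
disjoint, so by repeated use of it the same vector $y$ satisfies these
constraints too.
\end{remark}

The vector $y$ does not depend on the splits. Thus no point of $\MP^{\EF}_G$ is
cut off even if we impose several RMCs together and let them share their
artificial variables. (This can also be deduced from~\cite[Lemma~3]{SW23}.)
Schutte and Walter~\cite[Section~5]{SW23} ask how such sharing compares with the
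running intersection inequalities of~\cite{DK21}. Our last example shows that
sharing does not suffice to imply them.

\begin{example}
Let $V=\{1,2,3\}$ and $E=\{12,23,123\}$, where we abbreviate sets by listing
their nodes. Let $z_{123}=0$, and let all other coordinates of $z$ equal
$\frac12$. Then~\eqref{eq:bounds} holds. Every cover of $12$ or $23$ costs at
least $\frac12$, and every cover of $123$ costs at least $1$, since it uses
either the edge $123$ or at least two sets. Hence $z\in\MP^{\EF}_G$. The only
possible artificial variable is $y_{13}$, and Proposition~\ref{prop:main} gives
$\mu(13)=1$ and $y_{13}=0$. With this value, all McCormick inequalities on
subsets of $V$ hold simultaneously. Yet $z$ violates, by $\frac12$, the running
intersection inequality
\[
z_{12}+z_{23}-z_2-z_{123}\le 0,
\]
which is the linearization of $z_2(1-z_1)(1-z_3)\ge0$.
\end{example}

\end{document}
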